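# How Far Can the Donsker Condition Be Relaxed in Assessing Least Squares Treatment Policies?

Claude

*Autonomous unpublished manuscript*

**Abstract:** McKeague and Qian (2014) fit a treatment policy by least squares and use the same randomized trial to form prediction intervals for its value, assuming that the class of policies is Donsker. We determine how much smoothness in the regression parameter can replace this assumption. We consider unpenalized, finite-dimensional Hölder models with fourth moments, a unique best fit that is almost surely nonzero, quadratic growth of the risk, and independent noise with finite Fisher information. With a free intercept, Lipschitz continuity makes the intervals valid, and no weaker modulus of continuity does. For Hölder models with an intercept, the assessment error is $o_p(\sqrt{\log n/n})$ and a logarithmic margin condition restores validity; both statements are sharp. Without an intercept, a Lipschitz gradient with nonsingular Gram matrix suffices. Under any weaker modulus for the gradient, the error can vanish arbitrarily slowly and the coverage can tend to zero, even in a correctly specified two-parameter model with an efficient estimator.

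**Key words and phrases:** Empirical processes, functional predictors, margin condition, point impact model, prediction intervals.

## 1. Introduction

A gene expression profile or a spectrum can be turned into a treatment recommendation by comparing one of its readings with a threshold. Trials that record such profiles are expensive, so it is attractive to choose the rule and measure its benefit on the same patients. McKeague and Qian (2014) justified this practice for policies obtained from a functional regression model. Their Theorem 2 assumes that the indicator functions of the policies form a Donsker class. For threshold policies they verify this from Hölder continuity of the profile, together with a polynomial anti-concentration bound at every location and level.

Smoothness alone cannot give the Donsker property, because a very smooth function can change sign very often. However, the intervals involve only the policy that least squares selects, and least squares responds to the fitted function rather than to its sign. We ask when it is able to exploit a rich class of signs.

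Conditions for threshold classes to be Donsker were developed by Kuelbs, Kurtz and Zinn (2013), and van der Vaart and Wellner (2007) used entropy conditions to handle estimated functions in general. One can avoid such conditions by changing the procedure, through cross-validation or sequential evaluation (van der Laan and Luedtke (2015); Luedtke and van der Laan (2016); Jia, Imai and Li (2024)). For full-sample estimators, the closest result we know is that of Chen, Syrgkanis and Austern (2022). They replace the Donsker property by $o(n^{-1/2})$ leave-one-out stability, and give a nearest neighbor example at the boundary of that condition. In our problem their condition would have to hold for the discontinuous policy itself. Gastpar et al. (2024) and Feldman et al. (2026) construct learners whose error cannot be estimated, using classes that grow with the sample size.

We make no assumption on the complexity or stability of the policies. In exchange, we add three conditions to those of McKeague and Qian: fourth moments, quadratic growth of the risk at an interior minimizer, and finite Fisher information for the noise. For unpenalized least squares we then find two sharp thresholds. A model with a free intercept needs to be Lipschitz in its parameter. A model without one needs a Lipschitz gradient (with nonsingular Gram matrix). Below each threshold we construct a single distribution, not depending on the sample size, for which the intervals fail in a correctly specified model with at most three parameters.

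The positive results use the fact that a shift of the outcomes by $O(n^{-1/2})$ changes their joint distribution only slightly, as in Le Cam's local asymptotic theory. Related uses of perturbation include objective perturbation (Chaudhuri, Monteleoni and Sarwate (2011); Barber and Janson (2022)), and adding an independent continuous variable to each profile (Kuelbs and Zinn (2013)). Our perturbation appears only in the proof. The examples draw on the winner's curse and on the infinite VC dimension of the sine family (Vapnik (1995)). The work lies in showing that least squares actually selects the overfitting policy.

Section 2 recalls the procedure. Section 3 states the results, Section 4 applies them to functional regression models, and Section 5 discusses their limits. The Appendix contains the assumptions and proofs.

## 2. Least Squares Policies and Their Prediction Intervals

We observe $n$ independent copies of $(X,A,Y)\sim P$. The treatment $A=\pm1$ is assigned by a fair coin, independently of the profile $X$, and
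$$Y=m(X)+T(X)A+\epsilon,\qquad E(\epsilon\mid X,A)=0.$$
Following McKeague and Qian, we take $m$ to be known. With $R=A(Y-m(X))$, the value of a policy $d:\mathcal X\to\{-1,1\}$ is
$$V(d)=P[(1+Ad)Y]=P[Y+dR].$$

Given a model $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$ for $T$, let $\hat\theta_n$ minimize $\mathbb P_n(R-f_\theta)^2$, where $\mathbb P_n$ is the empirical measure. Let $\theta_0$ minimize the risk $\mathbb L(\theta)=P(T-f_\theta)^2$. The model may be misspecified. Write $d_\theta=\operatorname{sign}f_\theta$ with $\operatorname{sign}0=1$. We denote the function and policy at $\hat\theta_n$ by $\hat f_n,\hat d_n$, and those at $\theta_0$ by $f_0,d_0$.

The inverse probability weighted and locally efficient estimators of the value can be written as
$$\hat V_I(d)=\frac{\mathbb P_n[(1+Ad)Y]}{\mathbb P_n[1+Ad]},\qquad \hat V_L(d)=\mathbb P_n[Y-A\hat f_n+dR].$$
They are associated with the functions
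$$\psi_I=(1+Ad_0)(Y-V(d_0)),\qquad \psi_L=Y-Af_0+d_0R.$$
All our results hold for both estimators, so we omit the subscripts. Let $\sigma^2=\operatorname{Var}\psi$, and let $\hat\sigma^2$ be its plug-in estimator. The prediction interval for $V(\hat d_n)$ is $\hat V(\hat d_n)\pm z_{\gamma/2}\hat\sigma/\sqrt n$, and the *assessment error* is
$$\mathcal E_n=\hat V(\hat d_n)-V(\hat d_n).$$
We call the intervals *valid* if $\sqrt n\,\mathcal E_n\to_d N(0,\sigma^2)$ and $\hat\sigma\to_p\sigma>0$. Their coverage then tends to $1-\gamma$.

A *trial* is a distribution $P$ together with a model. It is *regular* if it satisfies (A1)–(A3) and (B1)–(B3) in the Appendix. In brief, these require that:

- $f_\theta$ is locally Hölder in $\theta$ with exponent $\upsilon\in(0,1]$, fourth moments exist, and $\hat\theta_n=O_p(1)$;
- $\theta_0$ is a unique interior minimizer at which $\mathbb L$ grows quadratically, and $f_0(X)\neq0$ almost surely;
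- $\epsilon$ is independent of $(X,A)$ and has finite Fisher information for location.

The model has a *free intercept* if $f_\theta=\alpha+g_\vartheta$ with $\theta=(\alpha,\vartheta)\in\mathbb R\times\Theta'$. The main example is the point impact model for a profile $\{X(t),t\in\mathcal T\}$,
$$f_\theta(X)=\alpha+\beta X(\tau),\qquad \theta=(\alpha,\beta,\tau)\in\mathbb R^2\times\mathcal T. \tag{2.1}$$

## 3. Assessing the Policy Without a Donsker Condition

A *non-Lipschitz modulus* is a concave nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\downarrow0$. An example is $h\log(e/h)$. In all our constructions $\mathcal T=[-1/2,1/2]$ and the profiles are uniformly bounded.

### 3.1. Models with a free intercept

Define the weighted margin function
$$\pi(\delta)=E\big[(1+Y^2)1\{|f_0(X)|\le\delta\}\big].$$

**Theorem 1.** *Consider a regular trial whose model has a free intercept.*

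(a) *The assessment error satisfies $\mathcal E_n=o_p(\sqrt{\log n/n})$.*

(b) *If $\pi(\delta)=o(1/\log(1/\delta))$ as $\delta\downarrow0$, the intervals are valid.*

(c) *If $\upsilon=1$, the intervals are valid.*

Each part is sharp within the point impact model.

**Theorem 2.** *For each of the following statements there are a regular trial and a sequence $n_k\to\infty$ for which it holds. In each trial, model (2.1) is correctly specified and $\epsilon\sim N(0,1)$.*

(a) *Given $\upsilon\in(0,1)$ and positive $\delta_n\to0$, the profiles are uniformly $\upsilon$-Hölder and $\mathrm P(\mathcal E_n\ge\delta_n\sqrt{\log n/n})\to1$ along $n_k$.*

(b) *Given $\upsilon\in(0,1)$ and $\mu>0$, the profiles are uniformly $\upsilon$-Hölder, $\pi(\delta)=O(1/\log(1/\delta))$, and $\sqrt n\,\mathcal E_n\to_d N(\mu,\sigma^2)$ along $n_k$.*

(c) *Given a non-Lipschitz modulus $\omega$, the profiles satisfy $|X(t)-X(s)|\le C\omega(|t-s|)$ for a constant $C$, and the coverage tends to zero along $n_k$.*

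**Remark 1.** The estimated intercept randomizes the threshold on the scale $n^{-1/2}$, which makes smaller oscillations of $f_\theta$ harmless. A non-Lipschitz profile can have many larger oscillations within a window of width $n^{-1/2}$. Least squares then selects one that agrees unusually well with the noise.

**Remark 2.** Quadratic growth cannot be omitted from Theorem 1(c). A change of time scale in Theorem 2(a) gives Lipschitz profiles without altering the fitted policy; see the end of its proof.

### 3.2. General models

Without an intercept the threshold moves up by one derivative. Let $\dot f_\theta$ be the gradient in $\theta$, and put $\Gamma=P[\dot f_{\theta_0}\dot f_{\theta_0}^T]$.

**Theorem 3.** *Consider a regular trial with $\upsilon=1$. Suppose that, on a ball around $\theta_0$, the gradient exists and satisfies $\|\dot f_s(x)-\dot f_t(x)\|\le\zeta(x)\|s-t\|$ with $P\zeta^2<\infty$. If $\Gamma$ is nonsingular, the intervals are valid.*

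**Theorem 4.** *Let $\omega$ be a non-Lipschitz modulus and let $\delta_n\to0$. There is a regular trial with $\upsilon=1$ and $\epsilon\sim N(0,1)$, in which the model $f_\theta(X)=\beta X(\tau)$ is correctly specified, such that*

(a) *the derivatives of the profiles are uniformly bounded and satisfy $|X'(t)-X'(s)|\le\omega(|t-s|)$;*

(b) *$\Gamma$ is nonsingular and $\sqrt n(\hat\theta_n-\theta_0)\to_d N(0,\Gamma^{-1})$;*

(c) *$\mathrm P(\mathcal E_n\ge\delta_n)\to1$ and the coverage tends to zero as $n\to\infty$.*

**Remark 3.** By Fubini's theorem, the local parameters that overfit form a set of small Lebesgue measure. A Lipschitz score maps this set to another small set, which continuous noise is unlikely to hit. This is the idea of Theorem 3. In Theorem 4, successively finer digits of $\hat\tau_n$ record the signs of the noise for successively rarer profiles, and the policy reads those signs back.

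**Remark 4.** Theorem 1(c) applies if model (2.1) is fitted to the distribution of Theorem 4. Thus estimating an intercept whose true value is zero raises the limiting coverage from zero to $1-\gamma$.

The condition on the noise cannot be dropped from Theorem 3, however smooth the model is.

**Theorem 5.** *Let $\delta_n\to0$. There is a trial with $\epsilon=\pm1$, in which the model $f_\tau(X)=X(\tau)$ is correctly specified, such that $\mathrm P(\mathcal E_n\ge\delta_n)\to1$. The profiles are polynomials whose derivatives of all orders are bounded by 2. Every hypothesis of Theorem 3 holds except finite Fisher information.*

Table 1 collects Theorems 1–4.

**Table 1.** Worst-case behavior over regular trials.

| Smoothness in $\theta$ | Free intercept | General model |
|---|---|---|
| Hölder, $\upsilon<1$ | error $o_p(\sqrt{\log n/n})$, sharp | arbitrarily slow error |
| Lipschitz, or gradient with a non-Lipschitz modulus | valid | arbitrarily slow error |
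| Lipschitz gradient, $\Gamma$ nonsingular | valid | valid |

## 4. Examples

For the point impact model, McKeague and Qian assume that $P(X(t)\in[x_1,x_2])\le C|x_2-x_1|^r$ for all $t$ and all $x_1\le x_2$. In a regular trial this can be deleted when the profiles are Lipschitz. For Hölder profiles it can be replaced by a condition at one location and one level. If $m$ and $T$ are bounded, it suffices that
$$P\big(|\alpha_0+\beta_0X(\tau_0)|\le\delta\big)=o(1/\log(1/\delta)),$$
and by Theorem 2(b) the $o$ cannot be replaced by $O$.

Their area impact model is $f_\theta(X)=\alpha+\beta\int_{\mathcal T}X(t)K((t-\tau)/b)b^{-1}dt$. Suppose that $\mathcal T$ is compact, $K$ is Lipschitz, and $b$ ranges over a compact subset of $(0,\infty)$. Then (A3) holds with $\upsilon=1$ whenever $\int|X(t)|\,dt$ has a fourth moment. Theorem 1(c) therefore covers every such regular trial, with no continuity or anti-concentration condition on the profiles. The same holds for the FAME model of James and Silverman (2005), with bounded inner and Lipschitz outer basis functions, provided its parametrization makes the trial regular.

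Theorem 3 does reach beyond Donsker classes. In the construction for Theorem 4, replace the oscillating profiles by $16^{-k}\cos(4^kt)$, with probabilities $q_k$ proportional to $k^{-2}$. Their second derivatives are bounded, so Theorem 3 applies. Yet in any neighborhood of $\tau=0$, the signs of $\cos(4^k\tau)$ for large $k$ realize every finite pattern. Since $\sum\sqrt{q_k}=\infty$, the corresponding Gaussian process is unbounded, and the policies are not Donsker on any neighborhood of $\theta_0$.

## 5. Discussion

The results support using these intervals for regular Lipschitz models with an intercept. They also show that an efficient, asymptotically normal parameter estimate does not by itself protect against overfitting in the resulting decision rule.

All our statements are pointwise in $P$ and concern unpenalized least squares with a known main effect. The failures in Theorem 2 are established along a subsequence. The examples are designed to locate the thresholds and are not realistic biological models. They concern the two full-sample estimators, and do not exclude remedies such as sample splitting. We do not know whether the condition on the noise is needed in Theorem 1.

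## Appendix: Assumptions and Proofs

**Assumptions.**

(A1) The noise $\epsilon$ is independent of $(X,A)$, and $EY^4<\infty$.

(A2) The minimizer $\hat\theta_n$ exists with probability tending to one and is bounded in probability.

(A3) There is $\upsilon\in(0,1]$ such that, on each compact subset of $\Theta$, $|f_s(x)-f_t(x)|\le\xi(x)\|s-t\|^\upsilon$ for some $\xi$ with $P\xi^4<\infty$. Also $Pf_0^4<\infty$.

(B1) The set $\Theta$ is closed, $\mathbb L$ has a unique minimizer $\theta_0$, this point is interior to $\Theta$, and $P(f_0(X)=0)=0$.

(B2) For some $c>0$, $\mathbb L(\theta)-\mathbb L(\theta_0)\ge c\|\theta-\theta_0\|^2$ near $\theta_0$.

(B3) The noise has an absolutely continuous density $p_\epsilon$ with $I_\epsilon=\int (p_\epsilon')^2/p_\epsilon<\infty$.

Ties are broken by a measurable rule based on the pairs $(X_i,R_i)$. When there is a free intercept, the rule uses only the set of minimizing $\vartheta$. Events involving an estimator are understood to include its existence.

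**Notation.** We write $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, use "whp" for "with probability tending to one", and let $C$ denote constants. Let $\mathcal B(r)$ be the closed ball of radius $r$ around $\theta_0$. Take $\xi$ from (A3) for a fixed such ball, and put
$$\mathcal N(r)=\{x:|f_0(x)|\le(1+\xi(x))r^\upsilon\}.$$
For small $r$ and $\theta\in\mathcal B(r)$, we have $d_\theta=d_0$ outside $\mathcal N(r)$. By (B1), dominated convergence and Markov's inequality,
$$(\mathbb P_n+P)\big[|g|1_{\mathcal N(r_n)}\big]\to_p0\quad\text{if }P|g|<\infty\text{ and }r_n\to0. \tag{A.1}$$

Throughout, $w$ is one of $A$, $AY$ and $R$, so $E(w^2\mid X)\le E(1+Y^2\mid X)$. Define
$$D_n(\theta)=\mathbb G_n[w(d_\theta-d_0)],\qquad \Delta_n(w)=D_n(\hat\theta_n).$$
For a square integrable vector function $b(X)$, let $\hat\theta_n^u$ be the estimator computed from the shifted outcomes
$$Y_i^u=Y_i+n^{-1/2}A_i\,u^Tb(X_i).$$
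This shift adds $n^{-1/2}u^Tb(X_i)$ to $R_i$. Finally, with $D_n$ always computed from the unshifted data, put
$$\mathcal U_n(r,y)=\{u:\|u\|\le1,\ \hat\theta_n^u\in\mathcal B(r),\ |D_n(\hat\theta_n^u)|>y\}.$$

**Proof of Theorem 1.** Lemmas A.1–A.3 below reduce the problem to bounding the Lebesgue measure of $\mathcal U_n$. Take $b=1$. The shift then adds $u/\sqrt n$ to the fitted intercept and leaves the other parameters unchanged.

Let $n^{-1/2}\le r_n\to0$. In the Hilbert space $\mathcal H=L^2[-1,1]$, define
$$\phi_\theta(x)(u)=\operatorname{sign}(f_\theta(x)+u/\sqrt n)-d_0(x),\qquad S_n=\sup_{\theta\in\mathcal B(2r_n)}\|\mathbb G_n[w\phi_\theta]\|_{\mathcal H}.$$
If $\hat\theta_n^u\in\mathcal B(r_n)$ for some $|u|\le1$, then $\hat\theta_n\in\mathcal B(2r_n)$. Also $D_n(\hat\theta_n^u)=\mathbb G_n[w\phi_{\hat\theta_n}](u)$. Hence
$$\operatorname{Leb}\mathcal U_n(r_n,y)\le S_n^2/y^2. \tag{A.2}$$

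For $s,t\in\mathcal B(2r_n)$, the function $\phi_s$ vanishes outside $\mathcal N(2r_n)$ and $\|\phi_s\|_{\mathcal H}^2\le8$. The signs defining $\phi_s$ and $\phi_t$ differ on an interval of length at most $\sqrt n|f_s-f_t|$. Thus, for every $\Lambda\ge1$,
$$\|\phi_s-\phi_t\|_{\mathcal H}^2\le8\min\{1,\xi\sqrt n\|s-t\|^\upsilon\}\le8(1+\xi/\Lambda)\min\{1,\Lambda\sqrt n\|s-t\|^\upsilon\}.$$

By symmetrization, $ES_n\le2E\sup_\theta\|Z_\theta\|_{\mathcal H}$, where $Z_\theta=n^{-1/2}\sum_i\rho_iw_i\phi_\theta(X_i)$ and the $\rho_i$ are independent random signs. Fixed vectors $h_i\in\mathcal H$ satisfy
$$\mathrm P\Big(\Big\|\sum\rho_ih_i\Big\|>y\Big)\le2\exp\Big(-\frac{y^2}{2\sum\|h_i\|^2}\Big)$$
(Pinelis (1994, Theorem 3.5)). Given the data, the real process $\|Z_\theta\|_{\mathcal H}$ therefore has sub-Gaussian increments, with squared metric
$$8s_n^2\min\{1,\Lambda\sqrt n\|s-t\|^\upsilon\},\qquad s_n^2=\mathbb P_n\big[w^2(1+\xi/\Lambda)1_{\mathcal N(2r_n)}\big].$$
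At radius $\sqrt8\,s_ny$, its covering number is at most $\{1+4r_n(\Lambda\sqrt n/y^2)^{1/\upsilon}\}^p$. The conditional mean of $\|Z_{\theta_0}\|_{\mathcal H}$ is at most $\sqrt8\,s_n$. Dudley's entropy bound (van der Vaart and Wellner (1996, Corollary 2.2.8)) and Jensen's inequality give
$$(ES_n)^2\le C\,E\big[(1+Y^2)(1+\xi/\Lambda)1_{\mathcal N(2r_n)}\big]\log(2+\Lambda\sqrt n\,r_n^\upsilon). \tag{A.3}$$

For (a) and (b), take $r_n=n^{-1/5}$ and $\Lambda=n$. By Lemma A.1, $\hat\theta_n\in\mathcal B(r_n)$ whp. Put $\delta=(2r_n)^{\upsilon/2}$. Splitting according to whether $1+\xi\le1/\delta$ bounds the expectation in (A.3) by $\pi(\delta)+C\delta+C/n$. This is always $o(1)$, and it is $o(1/\log n)$ in case (b). Thus $S_n=o_p(\sqrt{\log n})$ in (a) and $S_n=o_p(1)$ in (b). By (A.2) and Lemma A.3, $\Delta_n(w)$ satisfies the same bounds.

For (c), take $r_n=C_0/\sqrt n$ with $C_0\ge1$, and $\Lambda=1$. The logarithm in (A.3) is constant and the expectation tends to zero. Hence $\Delta_n(w)1\{\hat\theta_n\in\mathcal B(r_n)\}=o_p(1)$. Since $C_0$ is arbitrary, Lemma A.1 gives $\Delta_n(w)=o_p(1)$.

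Lemma A.2 now yields all three assertions. ∎

**Lemma A.1.** *Under (A1)–(A3), (B1) and (B2), $\hat\theta_n-\theta_0=O_p(n^{-1/(4-2\upsilon)})$ and $\mathbb G_n[A(\hat f_n-f_0)]=o_p(1)$.*

**Proof.** Let $\ell_\theta=(R-f_\theta)^2$, so that $P\ell_\theta=\mathbb L(\theta)+E\epsilon^2$. On compact sets, $\ell_\theta$ and $Af_\theta$ are $\upsilon$-Hölder in $\theta$ with square integrable constants. Their bracketing numbers are therefore polynomial. The uniform law of large numbers, (A2) and (B1) give consistency.

The bracketing maximal inequality (van der Vaart and Wellner (1996, Theorem 2.14.2)) gives
$$E\sup_{\mathcal B(r)}|\mathbb G_n(\ell_\theta-\ell_{\theta_0})|+E\sup_{\mathcal B(r)}|\mathbb G_n[A(f_\theta-f_0)]|\le Cr^\upsilon.$$
This proves the second assertion. By (B2) and Theorem 3.2.5 of the same book, the rate of $\hat\theta_n$ is the solution of $r^2=r^\upsilon/\sqrt n$. ∎

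**Lemma A.2.** *Under the conditions of Lemma A.1, $\hat\sigma\to_p\sigma$, and $\sigma>0$ if $E\epsilon^2>0$. Moreover, $V(\hat d_n)\to_pV(d_0)$ and*
$$\sqrt n\,\mathcal E_{n,L}=\mathbb G_n\psi_L+\Delta_n(R)+o_p(1),$$
$$(1+o_p(1))\sqrt n\,\mathcal E_{n,I}=\mathbb G_n\psi_I+\Delta_n(AY)-V(\hat d_n)\Delta_n(A)+o_p(1).$$

**Proof.** Since $P[Ag(X)]=0$ for integrable $g$, we have the identities
$$\sqrt n\,\mathcal E_{n,L}=\mathbb G_n[Y-A\hat f_n+\hat d_nR],$$
$$\mathbb P_n[1+A\hat d_n]\sqrt n\,\mathcal E_{n,I}=\mathbb G_n[(1+A\hat d_n)(Y-V(\hat d_n))].$$
By (A.1), $\mathbb P_n[1+A\hat d_n]\to_p1$, and both $V(\hat d_n)$ and $\hat V_I(\hat d_n)$ tend to $V(d_0)$. Together with Lemma A.1, this proves the expansions.

By (A.1) and (A3), the plug-in version $\hat\psi$ of $\psi$ satisfies $\mathbb P_n(\hat\psi-\psi)^2\to_p0$, so $\hat\sigma\to_p\sigma$. Finally, $\sigma^2\ge E\operatorname{Var}(\psi\mid X,A)=2E\epsilon^2$. ∎

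**Lemma A.3.** *Consider a regular trial, and let $r_n\to0$ and $c_n\ge1$. If $\operatorname{Leb}\mathcal U_n(r_n,\eta c_n)\to_p0$ for every $\eta>0$, then $\Delta_n(w)1\{\hat\theta_n\in\mathcal B(r_n)\}=o_p(c_n)$.*

**Proof.** By (B3), $\int(\sqrt{p_\epsilon(y-s)}-\sqrt{p_\epsilon(y)})^2dy\le I_\epsilon s^2/4$. Squared Hellinger distance is subadditive over products. The laws of the shifted and unshifted samples are therefore within $C\|u\|$ in total variation, uniformly in $n$.

Let $\Delta_n^u$ be the statistic $\Delta_n(w)$ evaluated on the shifted sample, with the centering measure $P$ unchanged. If $\|u\|\le1$ and $\hat\theta_n^u\in\mathcal B(r_n)$, then
$$|\Delta_n^u-D_n(\hat\theta_n^u)|\le2\,\mathbb P_n\big[\|b\|1_{\mathcal N(r_n)}\big]=o_p(1).$$
Fix $\delta\in(0,1)$, and average the total variation bound over $\|u\|\le\delta$. Fubini's theorem gives
$$\mathrm P\big(|\Delta_n(w)|>2\eta c_n,\ \hat\theta_n\in\mathcal B(r_n)\big)\le C\delta+\frac{E\operatorname{Leb}\mathcal U_n(r_n,\eta c_n)}{\operatorname{Leb}\{u:\|u\|\le\delta\}}+o(1).$$
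The middle term tends to zero by bounded convergence. Now let $\delta\downarrow0$. ∎

**Common features of the constructions.** We always take $m=0$, $T(X)=X(0)$ and symmetric noise. Then $AY=R=X(0)+e$, where $e=A\epsilon$ is independent of $(X,A)$. Given the pairs $(X_i,e_i)$, the variable $\Delta_n(A)$ has mean zero and variance $\mathbb P_n(\hat d_n-d_0)^2=o_p(1)$. For both estimators, Lemma A.2 becomes
$$(1+o_p(1))\sqrt n\,\mathcal E_n=\mathbb G_n\psi+\Delta_n(R)+o_p(1). \tag{A.4}$$

Each patient has a type $J\in\{0,1,\dots\}$, with $P(J=k)=q_k$ and $q_0\ge1/2$. In Theorems 2 and 4, a patient of type 0 has profile $X(t)=U+tW$, where $U$ and $W$ are independent random signs. For model (2.1) this gives
$$\mathbb L(\theta)\ge q_0\{\alpha^2+(\beta-1)^2+\beta^2\tau^2\},$$
so $\theta_0=(0,1,0)$ is the unique minimizer and (B2) holds. These patients also ensure that, whp, $\mathbb P_nf_\theta^2\ge(\alpha^2+\beta^2)/4$ for all $\theta$, which gives (A2). The same is true when $\alpha$ is fixed at zero. For Gaussian noise, regularity then follows once the profiles are bounded, uniformly Hölder, and nonzero at $t=0$.

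We also use the following consequence of concavity and monotonicity:
$$\omega(x)\ge\omega(h)\min(1,x/h). \tag{A.5}$$

**Proof of Theorem 2.** In (a) and (b), put $\omega(h)=h^\upsilon$. In (c), replace $\omega(h)$ by $\min(\omega(h),\sqrt h)$, which is still a non-Lipschitz modulus.

*Construction.* Starting from $n_0=3$, we choose $n_k$, $q_k$ and integers $M_k\to\infty$ such that, for $k\ge1$,
$$n_k\ge n_{k-1}^3,\qquad n_k^{-1/2}\le q_k\le\frac{2^{-k-1}}{n_{k-1}},\qquad M_k\le n_k,\qquad 2a_k\le\omega\Big(\frac{n_k^{-1/2}}{M_k}\Big), \tag{A.6}$$
where $a_k=(n_kq_k)^{-1/2}$. With $\kappa=(1-\upsilon)/4$, the choices are as follows.

- In (a), $M_k=\lfloor n_k^\kappa\rfloor$ and $q_k=\max\{\delta_{n_k},(\log n_k)^{-1/2}\}$.
- In (b), $M_k=\lfloor n_k^\kappa\rfloor$ and $q_k=\mu^2/(2\kappa\log n_k)$.
- In (c), $q_k=2^{-k-1}/n_{k-1}$ and $M_k=\lceil\exp(k/q_k)\rceil$.

In each case (A.6) holds once $n_k$ is large enough. In (c) this uses $\omega(h)/h\to\infty$.

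Divide $[n_k^{-1/2},2n_k^{-1/2}]$ into $M_k$ equal cells. Let $s_{kj}$ be the tent function of height one supported on the $j$th cell. A patient of type $k\ge1$ has profile
$$X(t)=n_k^{-1}+a_k\sum_{j=1}^{M_k}W_js_{kj}(t),$$
where the $W_j$ are independent random signs. If $h$ is the cell width, then $|X(t)-X(s)|\le2a_k\min(1,|t-s|/h)$. By (A.5) and (A.6), this is at most $\omega(|t-s|)$. The trial is therefore regular and has the stated smoothness.

In (b), $\log n_k$ grows at least geometrically, so for small $\delta$,
$$\pi(\delta)\le3\sum_{k:\,n_k\ge1/\delta}q_k\le C/\log(1/\delta).$$

*The cell scores.* Fix $n=n_k$, and drop the subscript $k$ from $a,q,M$. Since $n\sum_{l>k}q_l\to0$, whp no patient has type above $k$. Put
$$C_{ij}=aW_{ij}1\{J_i=k\},\qquad G_j=\sum_ie_iC_{ij},\qquad G^*=\max_jG_j.$$
Given the profiles, the $G_j$ are jointly Gaussian. Their common variance is $N/(nq)\to_p1$, where $N$ is the number of patients of type $k$. By Hoeffding's inequality, their largest absolute correlation is $O_p(\sqrt{\log M/(nq)})=o_p(1)$. Slepian's comparison with equicorrelated variables gives a lower bound on $G^*$, and the union bound gives a matching upper bound:
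$$G^*=(1+o_p(1))\sqrt{2\log M}. \tag{A.7}$$
The union bound also shows that $\max_j|G_j|$ and $\max_j|\sum_iC_{ij}|$ are $O_p(\sqrt{\log n})$.

*The least squares fit.* By Lemma A.1, $\hat\theta_n-\theta_0=O_p(n^{-1/4})$. The cells of the types below $k$ lie to the right of $n^{-1/6}$. For $|\tau|<n^{-1/6}$ we can therefore write
$$f_\theta(X_i)-f_0(X_i)=v^TB_i+\beta sC_{ij},$$
where
$$v=(\alpha,\beta-1,\beta\tau)^T,\qquad B_i=(1,\ X_i(0),\ X_i'(0)1\{J_i=0\})^T.$$
Here $j$ indexes the cell containing $\tau$ and $s=s_{kj}(\tau)$. If there is no such cell, take $s=0$ and $j=1$.

The matrix $\Sigma_n=\mathbb P_nBB^T$ has a positive definite limit, $\sum_ie_iB_i=O_p(\sqrt n)$, and $B_i$ is constant among patients of type $k$. Expanding the square gives, uniformly in $\alpha$, $|\beta|\le2$ and $|\tau|<n^{-1/6}$,
$$\sum_i(R_i-f_\theta(X_i))^2-\sum_ie_i^2=nv^T\Sigma_nv-2\beta sG_j+O_p(1)(1+\sqrt n\|v\|).$$
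Compare $\hat\theta_n$ with $(0,1,\tau^*)$, where $\tau^*\le2n^{-1/2}$ is the center of the cell attaining $G^*$. Since $|\hat\beta-1|\max_j|G_j|=o_p(1)$, we obtain
$$n\hat v^T\Sigma_n\hat v+2(G^*-\hat sG_{\hat j})\le O_p(1)(1+\sqrt n\|\hat v\|).$$
Both terms on the left are nonnegative whp, so both are $O_p(1)$. As $G^*\to_p\infty$, it follows that
$$\hat\alpha=O_p(n^{-1/2}),\qquad \hat s\to_p1,\qquad G_{\hat j}/G^*\to_p1.$$

*The fitted policy.* Whp $\hat d_n=d_0$ on all types below $k$, because $|f_0|\ge n^{-1/3}$ there. On type $k$ we have $d_0=1$, while $\hat d_n=W_{\hat j}$ whp because $a\sqrt n\to\infty$.

The types above $k$ contribute to $\Delta_n(R)$ only through $P$, and by at most $2\sqrt n\sum_{l>k}q_l\to0$. On type $k$ we have $R=n^{-1}+e$, and $\mathbb G_n[e1\{J=k\}]$ has variance $q\to0$. By (A.7),
$$\Delta_n(R)=\frac{G_{\hat j}}{a\sqrt n}+o_p(1)=(1+o_p(1))\sqrt{2q\log M}+o_p(1).$$
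In (a), $\sqrt{2q\log M}$ tends to infinity and is of larger order than $\delta_n\sqrt{\log n}$. In (b) it tends to $\mu$, and in (c) it tends to infinity. The three assertions follow from (A.4).

For Remark 2, take case (a) with $\upsilon=1/2$ and use the profile $t\mapsto X(t^3)$ on $|t|\le2^{-1/3}$. On type $k$ its slope is at most $Cn_k^{-1/3}M_kq_k^{-1/2}$, which is bounded in $k$. The fitted functions are unchanged, and all hypotheses of Theorem 1(c) except (B2) hold. ∎

**Proof of Theorem 3.** Take $b=\dot f_{\theta_0}$ and $r_n=C_0/\sqrt n$. For $\|h\|\le C_0$, put $\theta_h=\theta_0+h/\sqrt n$ and
$$\Psi_n(h)=\sqrt n\,\mathbb P_n[(R-f_{\theta_h})\dot f_{\theta_h}],\qquad \Gamma_n(h)=\mathbb P_n[\dot f_{\theta_h}\dot f_{\theta_0}^T].$$
If $\hat\theta_n^u=\theta_h$, the normal equations for the shifted sample read
$$\Psi_n(h)+\Gamma_n(h)u=0. \tag{A.8}$$

Note that $\|\dot f_\theta\|\le\xi$ near $\theta_0$. Since $\theta_0$ is an interior minimizer, $P[(R-f_0)\dot f_{\theta_0}]=0$, so $\Psi_n(0)=O_p(1)$. For large $n$, the Lipschitz constant of $\Psi_n$ is at most
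$$\mathbb P_n[\xi^2+(|R-f_0|+\xi)\zeta]=O_p(1).$$
The Lipschitz constant of $\Gamma_n$ is at most $n^{-1/2}\mathbb P_n[\xi\zeta]=o_p(1)$, and $\Gamma_n(0)\to_p\Gamma$. Hence $F_n=-\Gamma_n^{-1}\Psi_n$ is defined on $\|h\|\le C_0$ whp, and has Lipschitz constant $L_n=O_p(1)$.

For $\eta>0$, let $\mathcal S_n=\{h:\|h\|\le C_0,\ |D_n(\theta_h)|>\eta\}$. Chebyshev's inequality at each fixed $h$, followed by Fubini's theorem, gives
$$E\operatorname{Leb}\mathcal S_n\le C\eta^{-2}P[w^21_{\mathcal N(r_n)}]\to0.$$
By (A.8), $\mathcal U_n(r_n,\eta)\subset F_n(\mathcal S_n)$. An $L$-Lipschitz map in $\mathbb R^p$ increases outer Lebesgue measure by a factor of at most $L^p$. Therefore, whp,
$$\operatorname{Leb}\mathcal U_n(r_n,\eta)\le L_n^p\operatorname{Leb}\mathcal S_n=o_p(1).$$
Since $C_0$ is arbitrary, Lemmas A.1 and A.3 give $\Delta_n(w)=o_p(1)$. Lemma A.2 completes the proof. ∎

**Proof of Theorem 4.** We may assume that $\delta_n\ge n^{-1/4}$. Take the type probabilities from Lemma A.4 below. A patient of type $k\ge1$ has the deterministic profile
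$$x_k(t)=a_k\cos(\nu_kt),\qquad a_k=2^{k^2}/\nu_k^2.$$
Starting from $\nu_0=1$, choose $\nu_k$ to be an integer multiple of $4\nu_{k-1}$ so large that
$$a_k\nu_k\le2^{-k},\qquad 2a_k\nu_k\le\omega(2/\nu_k).$$
This is possible because $\omega(h)/h\to\infty$. Since
$$|x_k'(t)-x_k'(s)|\le2a_k\nu_k\min(1,\nu_k|t-s|/2),$$
inequality (A.5) gives (a). The trial is regular with $\upsilon=1$.

Type 0 makes $\Gamma$ nonsingular. By dominated convergence, $\mathbb L(\theta_0+h)=h^T\Gamma h+o(\|h\|^2)$. The loss is locally Lipschitz and differentiable in $\theta$, so the standard limit theorem for M-estimators (van der Vaart (1998, Theorem 5.23)) gives (b).

For (c), let $N_k$ be the number of patients of type $k$, let $E_k=\sum_{i:J_i=k}e_i$, and put $k_n=\lceil4\log_2n\rceil$. By Lemma A.4, it suffices to show that whp
$$\hat d_n(x_k)=\operatorname{sign}E_k\quad\text{for every }k\ge k_n\text{ with }E_k\ne0. \tag{A.9}$$
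Whp we have $\hat\beta\in[1/2,2]$, $|\hat\tau|\le1/4$, $\mathbb P_n|R|\le2$, and $|E_k|\ge n^{-2}$ whenever $N_k\ge1$. The last property follows from a union bound over at most $n$ Gaussian variables with variance at least one. We work on this event.

Fix $k\ge k_n$ with $N_k\ge1$, and suppose for a contradiction that $E_k\cos(\nu_k\hat\tau)\le0$. Let $h$ be a quarter of the period of $x_k$. One of the points $\hat\tau+jh$, $j=0,1,2,3$, which we call $t_+$, satisfies
$$E_k\cos(\nu_kt_+)\ge|E_k|/\sqrt2.$$
Put $t_-=t_+-4h$, and choose $\lambda\in[0,1]$ with $\lambda t_-+(1-\lambda)t_+=\hat\tau$. Both points lie in $\mathcal T$ for large $n$. For a function $g$ on $\mathcal T$, write
$$\nabla g=\lambda g(t_-)+(1-\lambda)g(t_+)-g(\hat\tau).$$
Split $Q(t)=\sum_i(R_i-\hat\beta X_i(t))^2$ into $Q_<+Q_=+Q_>$, according to whether $J_i<k$, $J_i=k$ or $J_i>k$. Since $\hat\tau$ minimizes $Q$, we have $\nabla Q\ge0$.

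Every $x_l$ with $l>k$ has $h$ as a period, so $\nabla Q_>=0$.

The operator $\nabla$ annihilates affine functions, and $|Q_<''|\le Cn2^{(k-1)^2}$. Hence
$$\nabla Q_<\le Cn2^{(k-1)^2}\nu_k^{-2}\le Cn2^{-k}a_k.$$

Finally, up to an additive constant,
$$Q_=(t)=-2\hat\beta a_kE_k\cos(\nu_kt)+N_ka_k^2(1-\hat\beta\cos(\nu_kt))^2,$$
so $\nabla Q_=\le-a_kn^{-2}/\sqrt2+9na_k^2$.

Since $a_k\le2^{-k}\le n^{-4}$, these bounds give $\nabla Q\le a_k(Cn^{-3}-n^{-2}/\sqrt2)$. This is negative for large $n$, uniformly in $k$, and the contradiction proves (A.9). The coverage tends to zero because $\sqrt n\,\delta_n\to\infty$ and $\hat\sigma=O_p(1)$. ∎

**Lemma A.4.** *Given $n^{-1/4}\le\delta_n\to0$, there are probabilities $q_k$, with $q_0=1/2$, that have the following property. Suppose that the noise is standard normal or a random sign, and each type $k\ge1$ has a deterministic profile $x_k$ with $|x_k(0)|\le2^{-k}$. Suppose also that (A.4) holds, and that whp both (A.9) holds and $\hat d_n=d_0$ on type 0. Then $\mathrm P(\mathcal E_n\ge\delta_n)\to1$.*

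In Theorem 4 the condition on type 0 holds whenever $\hat\beta>0$.

**Proof.** Choose integers $L_1<L_2<\cdots$ such that $\delta_n\le4^{-r-1}$ for $n>L_r$. Divide the positive types into consecutive blocks. Block $r\ge1$ has $L_r$ types, each of probability $2^{-r-1}/L_r$.

Let $H_n$ be the number of distinct positive types in the sample. If $L_{r-1}<n\le L_r$, then
$$EH_n\ge L_r\{1-\exp(-n2^{-r-1}/L_r)\}\ge n2^{-r-2}\ge n\sqrt{\delta_n}/4.$$
The Efron–Stein inequality gives $\operatorname{Var}H_n\le n$, so $H_n\ge n\sqrt{\delta_n}/8$ whp. Given the types, the $E_k$ are independent, and $|E_k|\ge1$ with probability at least $0.3$ whenever $N_k\ge1$. Hence whp
$$\sum_{k\ge1}|E_k|\ge H_n/4\ge n\sqrt{\delta_n}/32.$$

When $\hat d_n=d_0$ on type 0,
$$\Delta_n(R)=n^{-1/2}\sum_{k\ge1}(\hat d_n-d_0)(x_k)E_k+\sum_{k\ge1}(\hat d_n-d_0)(x_k)\,x_k(0)\,\mathbb G_n1\{J=k\}.$$
The second sum is $O_p(1)$ because $\sum|x_k(0)|\le1$. So is $n^{-1/2}\sum d_0(x_k)E_k$. Moreover,
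$$E\sum_{1\le k<k_n}|E_k|\le\sum_{k<k_n}\sqrt{nq_k}\le\sqrt{nk_n}.$$
Thus (A.9) gives, whp,
$$\Delta_n(R)\ge\sqrt{n\delta_n}/32-O_p(\sqrt{\log n}).$$
Since $\sqrt{\delta_n}/\delta_n\to\infty$, the result follows from (A.4). ∎

**Proof of Theorem 5.** Again assume $\delta_n\ge n^{-1/4}$, and take $q_k$ from Lemma A.4. Type 0 now has the profile $x_0(t)=1+t$, so $\hat d_n=d_0$ on this type. For a polynomial $x$, let $\|x\|_*$ be the supremum over $\mathcal T$ of the absolute values of $x$ and all its derivatives.

We construct polynomials $x_k$ with $x_k(0)\ne0$ and $\|x_k\|_*\le2^{-k}/20$ for $k\ge1$. Then $\mathbb L(\tau)\ge\tau^2/2$, and all hypotheses of Theorem 3 except (B3) hold. As in Theorem 4, $\sqrt n\,\hat\tau$ has a nondegenerate normal limit.

Call a sequence $(J_i,e_i)_{i\le n}$ a *configuration* if each $e_i=\pm1$ and at least $n/3$ of the types are zero. For a configuration and $0\le k\le\infty$, put
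$$Q_k(t)=\sum_{i:J_i\le k}(R_i-X_i(t))^2.$$
The bounds on the profiles give $Q_k''\ge n/2$, so $Q_k$ has a unique minimizer $t_k$ in $\mathcal T$, and $t_\infty=\hat\tau$. They also give $|Q_\infty'-Q_k'|\le3n\sup_{l>k}\|x_l\|_*$. By strong convexity,
$$|\hat\tau-t_k|\le6\sup_{l>k}\|x_l\|_*. \tag{A.10}$$

Suppose that $x_0,\dots,x_{k-1}$ have been chosen. Let $\mathcal Z_k$ be the set of nonzero values of $t_{k-1}$ over all configurations with $n\le2^k$. This set is finite because the noise takes two values. Define
$$x_k(t)=c_k\prod_{z\in\mathcal Z_k}(t-z),$$
where $c_k>0$ is small enough to meet all the bounds imposed so far.

Call a configuration *$k$-good* if $n\le2^k$, $E_k\ne0$ and $0<|t_{k-1}|<1/2$. For such a configuration, $z=t_{k-1}$ is a simple zero of $x_k$ and $Q_{k-1}'(z)=0$. Up to an additive constant,
$$Q_k(t)-Q_{k-1}(t)=-2\tilde E_kx_k(t)+N_kx_k(t)^2,\qquad \tilde E_k=E_k+N_kx_k(0).$$
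Here $\tilde E_k$ is nonzero with the sign of $E_k$, because $|E_k|\ge1$ and $N_k|x_k(0)|\le1/20$. Hence $Q_k'(z)\ne0$, and so $Q_k(t_k)<Q_k(z)$. Since $Q_{k-1}(t_k)\ge Q_{k-1}(z)$, this forces $E_kx_k(t_k)>0$.

Only finitely many values of $t_k$ arise, so there is $\mu_k>0$ with $|x_k(t_k)|\ge\mu_k$ for all $k$-good configurations. Impose the further bound $\|x_l\|_*\le\mu_k/12$ for all $l>k$. This completes the recursion. By (A.10), every $k$-good configuration satisfies $E_kx_k(\hat\tau)>0$.

Whp the sample is a configuration with $n^{-4}<|\hat\tau|<1/4$. For $k\ge k_n$, (A.10) gives $|t_{k-1}-\hat\tau|\le n^{-4}$, so the sample is $k$-good whenever $E_k\ne0$. Thus (A.9) holds whp, and Lemma A.4 applies. ∎

## References

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* **50**, 2514-2544.

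Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *J. Mach. Learn. Res.* **12**, 1069-1109.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Feldman, V., Kale, S., Raman, V., Talwar, K. and Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024). Which algorithms have tight generalization bounds? arXiv:2410.01969.

James, G. M. and Silverman, B. W. (2005). Functional adaptive model estimation. *J. Amer. Statist. Assoc.* **100**, 565-576.

Jia, Z., Imai, K. and Li, M. L. (2024). Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031.

Kuelbs, J., Kurtz, T. and Zinn, J. (2013). A CLT for empirical processes involving time-dependent data. *Ann. Probab.* **41**, 785-816.

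Kuelbs, J. and Zinn, J. (2013). Empirical quantile CLTs for time dependent data. In *High Dimensional Probability VI*. Birkhäuser, Basel. arXiv:1111.4591.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* **44**, 713-742.

McKeague, I. W. and Qian, M. (2014). Estimation of treatment policies based on functional predictors. *Statist. Sinica* **24**, 1461-1485.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

van der Laan, M. J. and Luedtke, A. R. (2015). Targeted learning of the mean outcome under an optimal dynamic treatment rule. *J. Causal Inference* **3**, 61-95.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

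van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. arXiv:0709.1013.

Vapnik, V. N. (1995). *The Nature of Statistical Learning Theory*. Springer, New York.
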